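# On the Label Cost of Second-Order Scoring Rules for Epistemic Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order learner expresses its epistemic uncertainty by a distribution over probability distributions. No loss that compares such a prediction with a single label makes honesty the unique best strategy for all beliefs, and it has been suggested that a meaningful loss would have to observe the ground-truth distribution itself. In this paper, we determine how many labels replace this unavailable observation. We measure the strength of a proper loss with values in $[0,1]$ by the least expected penalty for misreporting a belief by $\varepsilon$ in Wasserstein distance. For $K$ classes and an average of at most $b$ additional labels per instance, we prove that the optimal strength is

$$\frac{\varepsilon^2}{K+K^2\log^2(1/\varepsilon)/b}$$

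up to absolute constants. Thus, order $K\log^2(1/\varepsilon)$ labels on average are necessary and sufficient to match a loss that sees the ground truth, whereas any fixed number of labels below order $1/\varepsilon$ has strength zero. The optimal loss is explicit, strictly proper and free of any prior, and the converse covers all adaptive stopping rules. Polylogarithmically many labels also suffice for regression, without parametric assumptions.

## 1 Introduction

A probabilistic predictor describes the randomness of an outcome, but not its own ignorance about that randomness. Second-order predictors are meant to capture both aleatoric and epistemic uncertainty (Hüllermeier & Waegeman, 2021). For an instance $\boldsymbol x$, they return a distribution $Q$ over the candidates for the ground truth $p^*(\cdot\mid\boldsymbol x)$. Evidential methods train such predictors by loss minimisation (Sensoy et al., 2018; Amini et al., 2020), but the losses in use do not lead to faithful predictions (Bengs et al., 2022; Jürgens et al., 2024).

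Could another loss do better? Bengs et al. (2023) formalised this question by introducing second-order scoring rules, and gave negative results for classification and regression. They attribute the difficulty to a mismatch of orders: one would like to compare $Q$ with $p^*(\cdot\mid\boldsymbol x)$, which is never observed.

Subsequent work uses repeated labels instead, in the spirit of multi-observation elicitation (Casalaina-Martin et al., 2017). Two labels per instance give access to the epistemic variance (Johnson et al., 2024; Ciosek et al., 2026). The closest result to ours is that of Ahdritz et al. (2024), who approximate the whole second-order distribution to Wasserstein accuracy $\varepsilon$ with order $\varepsilon^{-2}$ labels per instance. A fixed number of labels reveals only finitely many moments, and so cannot be smaller than order $1/\varepsilon$ (Tian et al., 2017). An unbounded random number reveals all moments. Identifiability alone, however, says nothing about the size of the resulting incentive.

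In this paper, we ask how strongly honesty can be rewarded with a given labelling budget. For classification, Theorem 5.1 gives the answer up to absolute constants, simultaneously in the accuracy, the budget and the number of classes. Its two extremes are the single-label impossibility and the ideal loss that observes $p^*$. The ideal is reached, up to a constant, with order $K\log^2(1/\varepsilon)$ labels on average and no fewer. Theorem 5.2 gives a polylogarithmic budget for regression, although the first-order distributions then form an infinite-dimensional space. We also obtain a guarantee for empirical risk minimisation (Corollary 5.3) and an integral test for the strength of a single loss at all accuracies (Corollary 6.6).

Several ingredients are classical. We spread samples over accuracy levels as in multilevel Monte Carlo, whose borderline case also features a squared logarithm (Giles, 2015; Rhee & Glynn, 2015). We use the power score (Basu et al., 1998) with an exponent close to one, as in $p$-norm algorithms (Gentile, 2003). The converse combines moment matching (Lepski et al., 1999), wiretap coding (Wyner, 1975) and the use of martingales to obstruct uniform convexity (Pisier, 1975).

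## 2 Setting and Notation

Let $\mathbb P_1(\mathcal Y)$ be the set of distributions on the label space $\mathcal Y$, and $\mathbb P_2(\mathcal Y)$ the set of distributions on $\mathbb P_1(\mathcal Y)$. For classification, $\mathcal Y$ has $K\ge2$ elements and we put $d(p,p')=\|p-p'\|_1$. For regression, $\mathcal Y=[0,1]$ and $d$ is the 1-Wasserstein distance. Second-order distributions are compared by

$$W(\hat Q,Q)=\sup\Big\{\int f\,\mathrm d(Q-\hat Q)\ :\ f\text{ is 1-Lipschitz with respect to }d\Big\}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\mu\|_{\rm var}$ for the total mass of $|\mu|$, and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_{\rm var}$.

Fix an instance with ground truth $p$. Labels $Y_1,Y_2,\dots$ for this instance are drawn independently from $p$, and $U$ is an independent random seed.

**Definition 2.1.** A *labelling scheme* is a stopping time $N\ge1$ for the filtration $\sigma(U,Y_1,\dots,Y_n)$. Its *record* is $\omega=(U,Y_1,\dots,Y_N)$. It has *budget* $b$ if $\mathbb E_pN\le1+b$ for every $p\in\mathbb P_1(\mathcal Y)$.

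The scheme may react to the labels seen so far. As in empirical risk minimisation, all predictions are evaluated on the same data. We abbreviate $\mathbb E_Q=\mathbb E_{p\sim Q}\mathbb E_p$ and write $P_Q$ for the corresponding law of the record.

**Example 2.2 (Bounded number of labels).** Let $K=2$ and $N\le n$. Give the Bernoulli distribution with parameter $i/(n+1)$ the weight $2^{-n}\binom{n+1}{i}$. The even indices then define a second-order distribution $Q$, and the odd indices another one, $Q'$. Their difference annihilates all polynomials of degree at most $n$. Hence $P_Q=P_{Q'}$, although $W(Q,Q')\ge2/(n+1)$.

## 3 Power Scores for First-order Predictions

Our second-order losses are assembled from first-order proper scoring rules (Gneiting & Raftery, 2007). We need a rule that is bounded and yet remains sensitive to small probabilities. For $\alpha\in(0,1]$ and a distribution $q$ on a countable set, let

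$$L_1^\alpha(q,z)=\tfrac12\Big(1-(1+\alpha)q(z)^\alpha+\alpha\sum_vq(v)^{1+\alpha}\Big),$$

and put $B_\alpha(\hat q,q)=\mathbb E_{z\sim q}[L_1^\alpha(\hat q,z)-L_1^\alpha(q,z)]$.

**Lemma 3.1.** *The loss $L_1^\alpha$ takes values in $[0,1]$, and*

$$B_\alpha(\hat q,q)\ge\frac\alpha4\sum_v(q(v)-\hat q(v))^2\max\{q(v),\hat q(v)\}^{\alpha-1},\tag{1}$$

$$\mathbb E_{z\sim q}\big[(L_1^\alpha(\hat q,z)-L_1^\alpha(q,z))^2\big]\le5B_\alpha(\hat q,q).\tag{2}$$

*Terms with $q(v)=\hat q(v)=0$ are omitted in (1).*

*Proof.* Let $\Phi(x,y)=x^{1+\alpha}-(1+\alpha)xy^\alpha+\alpha y^{1+\alpha}\ge0$ be the Bregman divergence of $t\mapsto t^{1+\alpha}$. Then $\Phi(1,q(z))\le2L_1^\alpha(q,z)\le2$ and $B_\alpha=\frac12\sum_v\Phi(q(v),\hat q(v))$. Taylor's formula gives (1).

For (2), fix $x\in(0,1]$ and put $s=y^\alpha$. The derivative of $\Phi$ in $s$ is $(1+\alpha)(s^{1/\alpha}-x)$. By convexity, every chord of $s\mapsto s^{1/\alpha}$ with an endpoint at $x^\alpha$ has slope at least $x/x^\alpha\ge x$. Integration gives $\Phi(x,y)\ge x(y^\alpha-x^\alpha)^2/2$. The variance of the loss difference is therefore at most $\sum_vq(v)(\hat q(v)^\alpha-q(v)^\alpha)^2\le4B_\alpha$. Its squared mean is $B_\alpha^2\le B_\alpha$. ∎

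## 4 Scoring Rules for Repeated Labels

We extend the definition of Bengs et al. (2023) from labels to records. Since rescaling a loss rescales its incentives, we fix its range, as is usual in the optimisation of scoring rules (Li et al., 2022).

**Definition 4.1.** A second-order loss $L_2(\hat Q,\omega)\in[0,1]$ induces the *scoring rule* and the *regret*

$$S_2(\hat Q,Q)=\mathbb E_Q[L_2(\hat Q,\omega)],\qquad D(\hat Q,Q)=S_2(\hat Q,Q)-S_2(Q,Q).$$

It is *proper* if $D\ge0$, and *strictly proper* if $D>0$ whenever $\hat Q\ne Q$. Its *strength* is

$$\gamma(\varepsilon)=\inf\{D(\hat Q,Q):W(\hat Q,Q)\ge\varepsilon\}.$$

We write $\Gamma(\varepsilon,b)$ for the supremum of $\gamma(\varepsilon)$ over schemes with budget $b$ and proper losses. We write $\Gamma(\varepsilon,\infty)$ for the supremum over proper *oracle losses*, whose record is $p$ itself.

Replacing $L_2$ by $\mathbb E_pL_2$ shows that $\Gamma(\varepsilon,b)\le\Gamma(\varepsilon,\infty)$. In Example 2.2 we have $D(Q,Q')+D(Q',Q)=0$. Thus, no loss on at most $n$ labels is strictly proper, and every proper one has strength zero for $\varepsilon\le2/(n+1)$.

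Our losses ask the learner to predict the next digit of an estimate of $p$, given the earlier digits.

**Definition 4.2.** A *digit sequence* consists of statistics $V_l\in\mathbb Z^{k_l}$, $l=0,1,\dots$, each depending on finitely many labels, such that $\mathbb E_p\|V_l\|_1^2\le(9k_l)^2$ for all $p$. Let $q_l^Q$ be the conditional distribution of $V_l$ given $V_0,\dots,V_{l-1}$ under $\mathbb E_Q$, taken to be $\delta_0$ on histories of probability zero. The *$l$-th digit loss* is

$$L_{2,l}(\hat Q,\omega)=L_1^{\alpha_l}\big(q_l^{\hat Q},V_l\big),\qquad\alpha_l=\frac1{4k_l}.$$

Each digit loss is proper, with regret $D_l=\mathbb E_QB_{\alpha_l}(q_l^{\hat Q},q_l^Q)$. The next lemma is our main tool. Its constant does not depend on the beliefs, however irregular they are.

**Lemma 4.3.** *For every function $F$ of $V_0,\dots,V_j$ and all $\hat Q,Q$,*

$$|\mathbb E_QF-\mathbb E_{\hat Q}F|\le C\,\sup_p(\mathbb E_pF^4)^{1/4}\sum_{l=0}^j\sqrt{k_lD_l}.$$

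*Proof.* Let $P,\hat P$ be the two laws of the digits and $M=(P+\hat P)/2$. All $L^r$ norms in this proof refer to $M$. Put $\lambda_l=P(V_0,\dots,V_l)/(2M(V_0,\dots,V_l))$, $\lambda_{-1}=1/2$ and $\eta_l=\lambda_l-\lambda_{l-1}$. By Hölder's inequality,

$$|\mathbb E_QF-\mathbb E_{\hat Q}F|=4\,|\mathbb E_M[F(\lambda_j-\tfrac12)]|\le4\|F\|_{L^4}\sum_{l=0}^j\|\eta_l\|_{L^{4/3}}.$$

Fix $l$ and write $k,\alpha,\lambda,q,\hat q$ for $k_l,\alpha_l,\lambda_{l-1},q_l^Q,q_l^{\hat Q}$. The conditional distribution of $V_l$ under $M$ is $\bar q=\lambda q+(1-\lambda)\hat q$, and

$$\eta_l=\lambda(1-\lambda)\frac{q-\hat q}{\bar q}(V_l),\qquad\lambda(1-\lambda)\max\{q,\hat q\}\le\bar q\le\max\{q,\hat q\}.$$

On the first $l$ digits, $\lambda M=P/2$. Together with (1), this gives

$$\mathbb E_M[\eta_l^2\,\bar q(V_l)^\alpha]\le\mathbb E_M\Big[\lambda\sum_v(q-\hat q)^2\max\{q,\hat q\}^{\alpha-1}\Big]\le\frac{2D_l}\alpha=8kD_l.\tag{3}$$

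To remove the weight $\bar q^\alpha$, let $\kappa(v)=3^{-k}\prod_{i=1}^k(1+|v_i|)^{-2}$. Its sum over $\mathbb Z^k$ is at most one, so $\mathbb E_M[(\kappa/\bar q)(V_l)]\le1$. As $4\alpha=1/k\le1$, Jensen's inequality gives $\mathbb E_M[(\kappa/\bar q)(V_l)^{4\alpha}]\le1$. The inequality of arithmetic and geometric means gives $\kappa(v)^{-4\alpha}\le3(1+\|v\|_1/k)^2$, whence $\mathbb E_M[\kappa(V_l)^{-4\alpha}]\le300$. By Cauchy–Schwarz,

$$\mathbb E_M[\bar q(V_l)^{-2\alpha}]\le\sqrt{300}.\tag{4}$$

Finally, (3), (4) and Hölder's inequality yield

$$\|\eta_l\|_{L^{4/3}}\le\|\eta_l\,\bar q(V_l)^{\alpha/2}\|_{L^2}\,\|\bar q(V_l)^{-\alpha/2}\|_{L^4}\le C\sqrt{kD_l}.\qquad∎$$

Digits are obtained by rounding histograms. Partition $\mathcal Y$ into $k$ cells with probability vector $\theta$, and let $\hat\theta_l$ be the vector of relative frequencies among the first $k4^l$ labels. Rounding down coordinatewise, define

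$$Z_l=\frac{\lfloor k2^l\hat\theta_l\rfloor}{k2^l},\qquad Z_{-1}=0,\qquad V_l=k2^l(Z_l-Z_{l-1})\in\mathbb Z^k.\tag{5}$$

**Lemma 4.4.** *We have $(\mathbb E_p\|Z_l-\theta\|_1^4)^{1/4}\le3\cdot2^{-l}$. Moreover, $(V_l)$ is a digit sequence and $Z_l$ is a function of $V_0,\dots,V_l$.*

*Proof.* The centred indicator vector $\zeta$ of one label satisfies $\mathbb E\|\zeta\|_2^2\le1$ and $\|\zeta\|_2^2\le2$. A sum of $n$ independent copies therefore has fourth moment at most $2n+3n(n-1)\le3n^2$. With $n=k4^l$, we get $\mathbb E_p\|\hat\theta_l-\theta\|_1^4\le3k^2/n^2=3\cdot2^{-4l}$. Rounding adds at most $2^{-l}$ to the error. This proves the first claim, and the others follow from (5) and the triangle inequality. ∎

## 5 Existence of Optimal Second-order Scoring Rules

### 5.1 Classification

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$, $b\in(0,\infty]$ and $\varepsilon\in(0,1/400]$,*

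$$\frac{c\,\varepsilon^2}{K+K^2\log^2(1/\varepsilon)/b}\ \le\ \Gamma(\varepsilon,b)\ \le\ \frac{C\,\varepsilon^2}{K+K^2\log^2(1/\varepsilon)/b}.$$

*The left-hand bound is achieved by a loss that is strictly proper on all of $\mathbb P_2(\mathcal Y)$.*

We construct the loss here and prove the right-hand bound in Section 6.

*Proof of the left-hand bound.* Use (5) with the $K$ classes as cells. Given weights $\pi_l\ge0$ with sum at most one, proceed as follows:

- With probability $\pi_l$, collect $K4^l$ labels and charge the digit loss $L_{2,l}$.
- With the remaining probability, collect one label and charge zero.

This scheme has budget $\sum_l\pi_lK4^l$. The loss lies in $[0,1]$ and is proper, with $D=\sum_l\pi_lD_l$.

Let $f$ be 1-Lipschitz on the simplex and extend it to a 1-Lipschitz function on $(\mathbb R^K,\|\cdot\|_1)$. By Lemma 4.4, $|f(p)-\mathbb E_pf(Z_J)|\le3\cdot2^{-J}$, and $f(Z_j)-f(Z_{j-1})$ has $L^4$ norm at most $9\cdot2^{-j}$ under every $p$. Apply Lemma 4.3 to these increments. For every $J$, we obtain

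$$W(\hat Q,Q)\le6\cdot2^{-J}+C\sum_{j=0}^J2^{-j}\sum_{l=0}^j\sqrt{KD_l}\le6\cdot2^{-J}+C\sum_{l=0}^J2^{-l}\sqrt{KD_l}.\tag{6}$$

Take $J=\lceil\log_2(12/\varepsilon)\rceil$. Cauchy–Schwarz gives

$$W(\hat Q,Q)\le\frac\varepsilon2+C\Big(K\sum_{l=0}^J\frac{4^{-l}}{\pi_l}\Big)^{1/2}D(\hat Q,Q)^{1/2}.\tag{7}$$

For $l\le J$, choose

$$\pi_l=\min\Big\{2^{-l-1},\ \frac b{(J+1)K4^l}\Big\},$$

and set the other weights to zero. The budget is respected, and the sum in (7) is at most $4+K(J+1)^2/b$. This proves the bound on the strength.

For strict propriety, average these weights with any strictly positive weights that have sum at most one and a finite budget of at most $b$. This at most doubles the sum in (7). Now $D=0$ forces $D_l=0$ for all $l$, and (6) with $J\to\infty$ gives $\hat Q=Q$. ∎

In particular, an average of $1.01$ labels per instance already permits a bounded, strictly proper loss. For fixed $K$, its strength is within a factor $O(\log^2(1/\varepsilon))$ of that of the best oracle loss.

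### 5.2 Regression

**Theorem 5.2.** *Let $\mathcal Y=[0,1]$. For all $b\in(0,\infty]$ and $\varepsilon\in(0,1/800]$,*

$$\frac{c\,\varepsilon^2}{1+\log^6(1/\varepsilon)/b}\ \le\ \Gamma(\varepsilon,b)\ \le\ \frac{C\,\varepsilon^2}{1+\log^2(1/\varepsilon)/b}.$$

*The left-hand bound is achieved by a loss that is strictly proper on all of $\mathbb P_2(\mathcal Y)$.*

*Proof.* On distributions supported on $\{0,1\}$, the metric $d$ is half the $\ell_1$ distance. The right-hand bound thus follows from Theorem 5.1 with $K=2$.

For the construction, let $Z_l^i,V_l^i$ be the statistics (5) for the partition into $4^i$ equal intervals, closed on the left, with the last one also containing $1$. They use $4^{i+l}$ labels. For each $s\ge1$, form the digit sequence

$$V_j^{(s)}=\big(V^i_{j-i}\ :\ 0\le i\le\min\{j,s-j\}\big),\qquad j=0,\dots,s.$$

Its $j$-th digit loss uses $4^j$ labels. Denote its regret by $D_{sj}$. The dimension of the $j$-th digit satisfies

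$$k_{sj}\le2\min\{2^s,4^{s-j}\}.\tag{8}$$

The whole sequence determines every $Z_l^i$ with $2i+l\le s$.

Let $\Pi_i$ move the mass of each of the $4^i$ intervals to its left endpoint, and regard $Z_l^i$ as a measure on these endpoints. Estimate $p$ by the signed measure

$$\mu_s=\delta_0+\sum_{1\le i\le s/2}\big(Z^i_{s-2i}-\Pi_{i-1}Z^i_{s-2i}\big).$$

Let $\|\mu\|_*$ be the supremum of $\int g\,\mathrm d\mu$ over 1-Lipschitz $g$ with $g(0)=0$. This seminorm induces $d$. Replacing each $Z^i_{s-2i}$ by $\Pi_ip$ turns $\mu_s$ into $\Pi_{\lfloor s/2\rfloor}p$. Since $\Pi_{i-1}$ moves points by at most $4^{1-i}$,

$$\|\mu_s-p\|_*\le4^{-\lfloor s/2\rfloor}+\sum_{1\le i\le s/2}4^{1-i}\|Z^i_{s-2i}-\Pi_ip\|_1.$$

By Lemma 4.4, the $L^4$ norm of this error is at most $6(s+1)2^{-s}$.

Extend a 1-Lipschitz function $f$ on $\mathbb P_1(\mathcal Y)$ to a 1-Lipschitz function of signed measures. Both $\mu_s$ and $\mu_{s-1}$ are determined by the $s$-th digit sequence, and $\mu_0$ is constant. Applying Lemma 4.3 to $f(\mu_s)-f(\mu_{s-1})$ gives

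$$W(\hat Q,Q)\le12(J+1)2^{-J}+C\sum_{s=1}^J\sum_{j=0}^ss2^{-s}\sqrt{k_{sj}D_{sj}}.\tag{9}$$

Choose $J\le C\log(1/\varepsilon)$ so that the first term is at most $\varepsilon/2$. For $s\le J$, use the digit loss $(s,j)$ with probability

$$\pi_{sj}=\min\Big\{\frac{2^{-s/2}}{3(s+1)},\ \frac b{(J+1)^24^j}\Big\}.$$

These probabilities sum to at most one and respect the budget. By Cauchy–Schwarz, the square of the double sum in (9) is at most $D$ times

$$\sum_{s,j}\frac{s^24^{-s}k_{sj}}{\pi_{sj}}\le C\sum_{s\ge1}s^42^{-s/2}+\frac{2(J+1)^2}b\sum_{s,j}s^2\le C\Big(1+\frac{J^6}b\Big),$$

where we used the two bounds in (8). This proves the claim on the strength. Strict propriety follows as before by giving all pairs $(s,j)$ positive weight. ∎

The construction works because digits of high dimension need few labels, while digits that need many labels have low dimension. Mapping $\mathbb R$ homeomorphically onto $(0,1)$ also gives a bounded, strictly proper loss on all of $\mathbb P_2(\mathbb R)$, for every positive budget.

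### 5.3 Empirical Risk Minimisation

Suppose that training pairs $(\boldsymbol x,\omega)$ are generated independently by drawing $\boldsymbol x$, then $p\sim Q_{\boldsymbol x}$, then a record from $p$. This has a frequentist reading: $Q_{\boldsymbol x}$ is the distribution of ground truths among cases that share the features $\boldsymbol x$, as in Ahdritz et al. (2024).

**Corollary 5.3.** *Use the loss of Theorem 5.1 or 5.2, and let $A$ be the denominator of the respective left-hand bound. Let $\mathcal H_2$ be a finite class containing $\boldsymbol x\mapsto Q_{\boldsymbol x}$. With $n\ge CA\log(|\mathcal H_2|/\delta)/\varepsilon^2$ instances, an empirical risk minimiser $\hat H$ satisfies*

$$\mathbb E_{\boldsymbol x}W(\hat H(\boldsymbol x),Q_{\boldsymbol x})\le\varepsilon$$

*with probability at least $1-\delta$.*

*Proof.* Let $e(H)=\mathbb E_{\boldsymbol x}D(H(\boldsymbol x),Q_{\boldsymbol x})$. Apply (2) conditionally on the instance, the selected digit loss and the earlier digits. This shows that the excess loss of $H$ has second moment at most $5e(H)$. By Bernstein's inequality, its empirical mean is non-positive with probability at most $\exp(-ne(H)/12)$. A union bound gives $e(\hat H)\le12\log(|\mathcal H_2|/\delta)/n$. Both constructions satisfy $W\le\varepsilon/2+C\sqrt{AD}$, so Jensen's inequality finishes the proof. ∎

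## 6 Non-existence of Stronger Second-order Scoring Rules

We now prove the right-hand bound of Theorem 5.1. We hide a secret of order $K$ bits at each of many scales of $p$, and let a learner acquire all the secrets slowly. A strong loss must reward every step of this process. On the other hand, the total reward for a secret is limited by how well the labels can verify it. The proofs of the three auxiliary lemmas are in Appendix B.

### 6.1 A Family of Hard Beliefs

Put $k=\lfloor K/2\rfloor$ and name $2k$ of the classes $(i,\pm)$, $i=1,\dots,k$. For $u\in[-1,1]^k$, let $p_u(i,\pm)=(1\pm u_i)/(2k)$. Then $d(p_u,p_{u'})=\|u-u'\|_1/k$.

**Lemma 6.1.** *There are an integer $h\ge k/100$ and a random family $(\rho_w)_{w\in\{0,1\}^h}$ of distributions on $\{\pm1\}^k$, called a code, such that:*

1. *points in the supports of $\rho_w$ and $\rho_{w'}$, $w\neq w'$, differ in at least $k/4$ coordinates;*
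2. *$\mathbb E\rho_w$ is uniform for every $w$;*
3. *for every $w$ and every $z\in[-1,1]^k$,*

$$\mathbb E\Big|\int\prod_{i=1}^k(1+x_iz_i)\,\mathrm d\rho_w(x)-1\Big|\le\frac Ck\sum_{i=1}^k|z_i|.$$

Let $\mathcal J$ be a non-empty finite set of positive integers and $r_j=16^{-j}$. The *environment* consists of an independent code $\rho^j$ for each $j\in\mathcal J$ and an independent shift $a$, uniform on $[-1/4,0]^k$.

Given the environment and secrets $w=(w_j)_{j\in\mathcal J}$, draw $x_j=(x_{ij})_i\sim\rho^j_{w_j}$ independently. Then draw $\xi_{ij}$ independently as follows:

- If $x_{ij}=1$, it equals $0$ or $2$, with probabilities $1/4$ and $3/4$.
- If $x_{ij}=-1$, it equals $1$ or $3$, with probabilities $3/4$ and $1/4$.

Let $Q^w$ be the law of $p_u$, where

$$u_i=a_i+\sum_{j\in\mathcal J}r_j\xi_{ij}\in[-1/4,1/5].$$

For distributions $\beta=(\beta_j)_{j\in\mathcal J}$ on $\{0,1\}^h$, let $Q_\beta$ be the mixture of $Q^w$ over independent $w_j\sim\beta_j$. It is affine in each $\beta_j$.

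These beliefs are well separated. If two arrays $\xi,\xi'$ first differ in row $i$ at level $j$, then $|u_i-u_i'|\ge\frac45r_j\ge\frac34\sum_{j'\ge j}r_{j'}$. The parity of $\xi_{ij}$ determines $x_{ij}$. By property 1, a support point therefore determines its secrets, and

$$d(p_u,p_{u'})\ge\frac3{16}\sum_jr_j1_{\{w_j\ne w_j'\}}.$$

Consequently, $\frac16\sum_jr_j1_{\{w_j\in A_j\}}$ extends to a 1-Lipschitz function for any sets $A_j$. Optimising over these sets gives

$$W(Q_\beta,Q_{\beta'})\ge\frac16\sum_{j\in\mathcal J}r_j\,\mathrm{TV}(\beta_j,\beta_j').\tag{10}$$

### 6.2 The Cost of Verifying Secrets

Define $Q^{w,j}$ like $Q^w$, but with $x_j$ uniform on $\{\pm1\}^k$. It does not depend on $w_j$. The *visibility* of the $j$-th secret is

$$v_j=\mathbb E\,\|P_{Q^w}-P_{Q^{w,j}}\|_{\rm var},$$

where the expectation is over the environment and uniform secrets. Write $\Delta_r^3g(t)=g(t+3r)-3g(t+2r)+3g(t+r)-g(t)$ and

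$$I_j(g)=\int_{-1/4}^{1/4-3r_j}|\Delta_{r_j}^3g(t)|\,\mathrm dt.$$

**Lemma 6.2.** *If $g(t)=(1+t)^{n^+}(1-t)^{n^-}$ is a polynomial of degree $n=n^++n^-$, then*

$$\sum_{j\ge1}r_j^{-2}I_j(g)\le C(n-1)_+\int_{-1/2}^{1/2}g(t)\,\mathrm dt.$$

The next proposition shows that all scales have to share one budget.

**Proposition 6.3.** *Every scheme with budget $b$ satisfies $\sum_{j\in\mathcal J}r_j^{-2}v_j\le Cb/k$.*

*Proof.* Let $n_i^\pm$ count the labels $(i,\pm)$ in the record, and put $n_i=n_i^++n_i^-$ and $g_i(t)=(1+t)^{n_i^+}(1-t)^{n_i^-}$. Since $N$ is an almost surely finite stopping time, the record has density $\prod_ig_i(u_i)$ under $p_u$ with respect to its law under $p_0$. We write $\mathbb E_0$ for expectation under the latter.

Fix $j$ and let $t_i=a_i+\sum_{j'\ne j}r_{j'}\xi_{ij'}$. The vector $t$ is independent of the $j$-th code and secret. For a fixed record, put

$$\bar g_i=\frac18\sum_{m=0}^3\binom3mg_i(t_i+mr_j),\qquad z_i=-\frac{\Delta^3_{r_j}g_i(t_i)}{8\bar g_i}\in[-1,1].$$

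Given $t$ and $x_j$, the density averaged over the $\xi_{ij}$ is $\prod_i\bar g_i(1+x_{ij}z_i)$. For uniform $x_j$, it is $\prod_i\bar g_i$. Use convexity of the norm to condition on $t$, and then apply property 3 for each $t$ and each record. This gives

$$v_j\le\frac Ck\sum_i\mathbb E_0\,\mathbb E_t\Big[|\Delta^3_{r_j}g_i(t_i)|\prod_{i'\ne i}\bar g_{i'}\Big].$$

In the $i$-th term, integrate first over $a_i$. Given the other variables, $t_i$ has density at most $4$ and lies in the range of integration of $I_j$. Hence

$$v_j\le\frac Ck\sum_i\mathbb E_0\Big[I_j(g_i)\ \mathbb E_{u_{-i}}\prod_{i'\ne i}g_{i'}(u_{i'})\Big].\tag{11}$$

By property 2, the vector $u_{-i}=(u_{i'})_{i'\neq i}$ in (11) is built from uniform shifts and independent $\mathrm{Bin}(3,1/2)$ variables at every level. In particular, its law does not depend on $j$. We can therefore sum over $j$ and apply Lemma 6.2:

$$\sum_jr_j^{-2}v_j\le\frac Ck\sum_i\mathbb E_{u_{-i}}\int_{-1/2}^{1/2}\mathbb E_{p_u}(n_i-1)_+\,\mathrm du_i.$$

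Finally, $(n_i-1)_+$ is at most the number of labels among $Y_2,\dots,Y_N$ that belong to pair $i$. Each new label belongs to this pair with probability $1/k$, independently of the decision to request it. Thus $\mathbb E_{p_u}(n_i-1)_+\le\mathbb E_{p_u}(N-1)/k\le b/k$. ∎

### 6.3 The Reward for Learning Secrets

**Lemma 6.4.** *For integers $h,s\ge1$, there is a finitely valued martingale $\beta(0),\dots,\beta(T)$ of distributions on $\{0,1\}^h$, with $T\ge hs^2/2$, such that $\beta(0)$ is uniform, $\beta(T)$ is a point mass, and for every $t<T$,*

$$\Pr\big[\mathrm{TV}(\beta(t),\beta(t+1))\ge1/(2s)\big]\ge1/2.$$

**Proposition 6.5.** *Let $J=|\mathcal J|$ and suppose that $\varepsilon\le r_j/24$ for all $j\in\mathcal J$. Every proper loss, including every proper oracle loss, satisfies*

$$\gamma(\varepsilon)\le\frac{C\varepsilon^2}{kJ^2}\sum_{j\in\mathcal J}r_j^{-2}v_j.$$

*Proof.* Put $G(Q)=S_2(Q,Q)$. Propriety and boundedness give

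$$G(Q)-G(Q')\le S_2(Q',Q)-S_2(Q',Q')\le\|P_Q-P_{Q'}\|_{\rm var}.\tag{12}$$

Fix the environment. Take independent martingales $\beta_j(\cdot)$ from Lemma 6.4 with $s_j=\lfloor Jr_j/(24\varepsilon)\rfloor\ge1$. Their lengths satisfy

$$T_j\ge ckJ^2r_j^2/\varepsilon^2.\tag{13}$$

Each martingale gets its own clock. For a vector of times $t=(t_j)$, let $Q(t)$ be the belief $Q_\beta$ with $\beta_j=\beta_j(t_j)$, and put $\varphi(t)=\mathbb E\,G(Q(t))$.

Let $t$ lie in the box $\prod_j\{0,\dots,T_j-1\}$, and advance all clocks by one. By independence, with probability at least $1/2$, at least half of the martingales move by at least $1/(2s_j)\ge12\varepsilon/(Jr_j)$. In that event, (10) gives $W(Q(t),Q(t+\mathbf 1))\ge\varepsilon$.

Given the histories up to the times $t_j$, the conditional mean of $Q(t+\mathbf1)$ is $Q(t)$, because the martingales are independent and $Q_\beta$ is affine in each $\beta_j$. As $S_2$ is affine in its second argument and $D\ge0$,

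$$\varphi(t)-\varphi(t+\mathbf1)=\mathbb E\,D(Q(t),Q(t+\mathbf1))\ge\gamma(\varepsilon)/2.\tag{14}$$

Write the left-hand side as a sum of $J$ differences by advancing the clocks one at a time, and average over the box. The $j$-th difference telescopes in $t_j$. It becomes $1/T_j$ times an average of terms

$$\varphi(t')|_{t'_j=0}-\varphi(t')|_{t'_j=T_j}.\tag{15}$$

The $j$-th martingale is uniform at time $0$, and is the point mass at a uniform secret at time $T_j$. Every other martingale has the uniform distribution as its mean at all times. By (12) and convexity of the norm, (15) is at most $\mathbb E\|P_{Q^w}-P_{Q^{w'}}\|_{\rm var}$, where $w$ is uniform and $w'$ is obtained by resampling $w_j$. Since $Q^{w,j}=Q^{w',j}$, this is at most $2\,\mathbb E_w\|P_{Q^w}-P_{Q^{w,j}}\|_{\rm var}$.

Insert this into (14) and average over the environment. We obtain $\gamma(\varepsilon)\le4\sum_jv_j/T_j$, and (13) completes the proof. ∎

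*Proof of the right-hand bound of Theorem 5.1.* Take first $\mathcal J=\{1\}$. Since $v_1\le2$, Proposition 6.5 gives $\gamma(\varepsilon)\le C\varepsilon^2/K$, also for oracle losses.

For finite $b$, take $\mathcal J=\{1,\dots,J\}$ with $J=\lfloor\log_{16}(1/(24\varepsilon))\rfloor$. Since $\varepsilon\le1/400$, we have $J\ge1$ and $J\ge c\log(1/\varepsilon)$. Propositions 6.3 and 6.5 give

$$\gamma(\varepsilon)\le\frac{Cb\,\varepsilon^2}{K^2\log^2(1/\varepsilon)}.$$

The smaller of the two bounds gives the claim. ∎

The loss in Theorem 5.1 is tuned to $\varepsilon$. The same arguments determine the price of using one loss for all accuracies.

**Corollary 6.6.** *Fix $K\ge2$, $b\in(0,\infty)$ and a non-increasing function $\psi:[0,\infty)\to(0,1]$. There exist a scheme with budget $b$, a proper loss and a constant $c_0>0$ with*

$$\gamma(\varepsilon)\ge c_0\,\frac{\varepsilon^2\,\psi(\log(1/\varepsilon))}{\log^2(1/\varepsilon)}\quad\text{for all sufficiently small }\varepsilon$$

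*if and only if $\int_1^\infty\psi(x)\,\mathrm dx/x<\infty$.*

*Proof.* If the integral is finite, a sufficiently small multiple of $4^{-l}\psi(l/2)/(l+1)$ is an admissible choice of $\pi_l$. The sum in (7) is then at most a constant times $(J+1)^2/\psi(J/2)$. For small $\varepsilon$ we have $J/2\le\log(1/\varepsilon)$, and the bound follows.

Conversely, restrict attention to two classes, so that $k=1$. Then (11) bounds $v_j$ by $\bar v_j=C\,\mathbb E_0I_j(g_1)$, which does not depend on $\mathcal J$. By Lemma 6.2, $\sum_{j\ge1}r_j^{-2}\bar v_j\le Cb$. Apply Proposition 6.5 with $\mathcal J_n=\{2^n+1,\dots,2^{n+1}\}$ and $\varepsilon=r_{2^{n+1}}/24$, for which $\log(1/\varepsilon)\le9\cdot2^n$. For large $n$, it gives

$$c_0\,\psi(9\cdot2^n)\le C\sum_{j\in\mathcal J_n}r_j^{-2}\bar v_j.$$

The sets $\mathcal J_n$ are disjoint, so $\sum_n\psi(9\cdot2^n)<\infty$. This is equivalent to the finiteness of the integral. ∎

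## 7 Conclusion

A faithful second-order loss needs neither a prior nor an observation of the ground-truth distribution. Any positive budget of repeated labels permits a bounded, strictly proper loss. In classification, order $K\log^2(1/\varepsilon)$ labels on average are necessary and sufficient to obtain, up to a constant, the incentive that the ground truth would provide.

These results require conditionally independent labels for the same instance. A small fraction of the instances receives many labels, which is unavoidable by Example 2.2. Two questions remain open. For regression, our bounds place the exponent of the logarithm between two and six. In addition, the converse does not cover mechanisms that choose the labelling scheme after seeing the prediction.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $d$, $W$ | distances between first-order and second-order distributions |
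| $N$, $b$ | number of labels, and budget for the expected number of additional labels |
| $\omega$, $P_Q$ | record, and its law under the belief $Q$ |
| $L_1^\alpha$, $B_\alpha$ | power score and its regret |
| $S_2$, $D$ | second-order scoring rule and its regret |
| $\gamma$, $\Gamma$ | strength of a loss, and optimal strength |
| $Z_l$, $V_l$, $D_l$ | rounded histogram, digit, and regret of the digit loss |
| $r_j$, $v_j$ | scale and visibility of the $j$-th secret |

## B Missing Proofs of Section 6

### B.1 Proof of Lemma 6.1

If $k<50$, take $h=1$, $\rho_0=\delta_x$ and $\rho_1=\delta_{-x}$ for a uniform $x$. Properties 1 and 2 are immediate. Property 3 follows from $|\prod_i(1+x_iz_i)-1|\le2^k\sum_i|z_i|$, because $k$ is bounded.

If $k\ge50$, take $h=\lfloor k/50\rfloor$. For each $w$, independently draw $2^h$ uniform points and let $\rho_w$ be their empirical distribution. By Hoeffding's inequality, the probability that some two of the $4^h$ points differ in fewer than $k/4$ coordinates is at most $\frac1216^he^{-k/8}\le\frac12$. Condition on the complementary event. This gives property 1. The event is invariant under flipping a coordinate of all points simultaneously, which gives property 2.

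Conditioning at most doubles the expectation in property 3, so it suffices to bound the unconditional one. Put $\sigma=\sum_iz_i^2$. The integral is non-negative, with mean one and variance

$$2^{-h}\Big(\prod_i(1+z_i^2)-1\Big)\le2^{-h}\sigma e^\sigma.$$

If $\sigma\le h/4$, its mean absolute deviation is at most $e^{-h/5}\sqrt\sigma\le(5/h)\sum_i|z_i|$. Otherwise, it is at most $2\le8\sigma/h\le(8/h)\sum_i|z_i|$. Since $h\ge k/100$, the claim follows. ∎

### B.2 Proof of Lemma 6.2

For $n\le2$, the third differences vanish. Let $n\ge3$, and put $\tau=1/(4\sqrt n)$ and $m=\int_{-1/2}^{1/2}g$. For complex $z$ with $|\operatorname{Re}z|\le1/2$ and $|\operatorname{Im}z|\le\tau$, we have $|1\pm z|\le(1\pm\operatorname{Re}z)\sqrt{1+4\tau^2}$. Hence $|g(z)|\le e^{1/8}g(\operatorname{Re}z)$. For $|t|\le1/4$, Cauchy's formula now gives

$$|g'''(t)|\le C\tau^{-3}\int_0^{2\pi}g(t+\tau\cos\phi)\,\mathrm d\phi.$$

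Integrating over $t$ yields $\int_{-1/4}^{1/4}|g'''|\le Cn^{3/2}m$.

Since $\Delta_r^3g(t)$ is the integral of $g'''(t+y_1+y_2+y_3)$ over $y\in[0,r]^3$, we obtain $I_j(g)\le Cn^{3/2}r_j^3m$. The triangle inequality also gives $I_j(g)\le8m$. Splitting the sum at $r_j=n^{-1/2}$ leaves two geometric series, so

$$\sum_jr_j^{-2}I_j(g)\le Cm\sum_j\min\{r_j^{-2},n^{3/2}r_j\}\le Cnm\le C(n-1)m.\qquad∎$$

### B.3 Proof of Lemma 6.4

All distributions in the martingale are products of Bernoulli distributions. We treat the $h$ coordinates in succession, spending $\lceil s^2/2\rceil$ steps on each. The parameter of the current coordinate starts at $1/2$. During all but the last of its steps, it performs a symmetric random walk with increments $\pm1/(2s)$, absorbed at $0$ and $1$. In the last step, it jumps to $0$ or $1$ with the probabilities that preserve its mean.

Before this jump, the variance of the parameter is at most $(s^2/2)/(2s)^2=1/8$. By Chebyshev's inequality, it has been absorbed with probability at most $1/2$. As long as it has not been absorbed, its next move has size at least $1/(2s)$. This size equals the total variation distance between the two successive product distributions. ∎
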